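# Slowly varying projections for preserving paths and curvature on a manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection preserves path lengths on an $n$-dimensional submanifold $M\subset\mathbb R^D$ when the target dimension is large compared with $n$ and with the logarithm of a covering number of $M$. For linear maps, some dependence on the size of $M$ is unavoidable. Nash's embeddings avoid it, but do not retain the curvature bound of $M$. We show that one can remove the dependence and keep the bound. If $M$ is compact, has no boundary, and has second fundamental form bounded by $1/\tau$, then it embeds in dimension $O(n^2/\epsilon^3)$ with all path lengths preserved up to $1\pm\epsilon$ and with second fundamental form bounded by $(1+\epsilon)/\tau$. Euclidean distances between points at geodesic distance at most $\tau$ are approximately preserved as well. Without the curvature requirement, dimension $O(n/\epsilon^3)$ suffices for a $C^1$ embedding that preserves these distances approximately and all path lengths exactly. The embeddings depend on $M$, and the proofs establish their existence.

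## 1 Introduction

Bounds for the dimension reduction of a manifold usually involve three quantities: its dimension $n$, a bound $1/\tau$ on its curvature or condition number, and its total size. The size appears as a volume or a covering number in the results of Baraniuk and Wakin [2009], Clarkson [2008], Eftekhari and Wakin [2015], and Iwen et al. [2021]. These results preserve the Euclidean distance between every pair of points, so the target must have room for all of $M$.

Verma [2011] asked whether fewer dimensions suffice when one only cares about the lengths of paths. Assuming only a bound on the second fundamental form, he showed that a random projection preserves them up to $1\pm\epsilon$ in dimension

$$O\left(\frac{n\ln(1/\epsilon)+\ln G(M,\tau\epsilon^2/2^{18})}{\epsilon^2}\right),$$

where $G$ is the geodesic covering number. The hypothesis and the conclusion of this theorem are both local, yet the bound still contains a global quantity. Is there a target dimension, depending only on $n$ and $\epsilon$, in which the paths are preserved and the image is essentially no more curved than $M$?

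The condition on curvature is the difficult part. Nash [1954, 1956] preserves paths exactly in a dimension depending only on $n$, by adding fine oscillations. Verma [2013] uses such oscillations to remove $\epsilon$ from the dimension, which still depends on the volume. Neither construction retains the bound $1/\tau$. Gromov [2022] controls the curvature of isometric immersions in dimension $O(n^2)$, asymptotically as the permitted curvature tends to infinity for a fixed manifold. Petrunin [2024] obtains isometric immersions of bounded curvature for manifolds of unlimited size. He assumes bounds on derivatives of the curvature tensor, and the resulting curvature bound is unspecified.

There are also local dimension reduction theorems for finite sets. Bartal et al. [2011] project small patches separately and glue the results, preserving distances well below the size of a patch. Gluing unrelated projections creates curvature. One would like to dilute this by enlarging the patches, but in an expander a fixed proportion of every local patch lies near its boundary. Moreover, when distances of many scales are mixed, a local requirement can cost as many dimensions as a global one [Schechtman and Shraibman, 2009, Jain and Tu, 2026].

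We answer the question affirmatively. Dimension $O(n^2/\epsilon^3)$ suffices, and the curvature bound grows only by the factor $1+\epsilon$. Nothing is assumed about the volume, the reach, or any derivative of the second fundamental form. The embedding uses a projection matrix that changes slowly from point to point. Our main tool (Lemma 7) selects a good matrix for every patch so that neighboring matrices are close. Its error depends on the number of neighbors of a patch, and not on the total number of patches.

## 2 Preserving paths and curvature on a manifold

### 2.1 Notation and Preliminaries

All manifolds are smooth, compact and without boundary. We write $D_G(p,q)$ for geodesic distance, $B(p,t)$ for a closed geodesic ball, and $L(\gamma)$ for the length of a path. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Matrices carry the Frobenius norm.

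Let $f$ map $M$ into a Euclidean space, and let $v$ be a unit tangent vector. We write $f'(v)$ and $f''(v)$ for the first two derivatives of $f$, at time zero, along the geodesic with initial velocity $v$.

An immersion has *curvature at most* $1/\tau$ if its second fundamental form has norm at most $1/\tau$ everywhere. If $f$ is an immersion, its second fundamental form on the pair $(f'(v),f'(v))$ is the normal part of $f''(v)$. Its curvature is therefore at most

$$\sup_v \|f''(v)\|/\|f'(v)\|^2. \tag{1}$$

### 2.2 Main Results

**Theorem 1** *Let $M\subset\mathbb R^D$ be a smooth compact $n$-dimensional submanifold without boundary, with curvature at most $1/\tau$. Let $0<\epsilon<1$ and $r\ge1$. If $d\ge Cn^2r^2/\epsilon^3$, there is a smooth embedding $F:M\to\mathbb R^d$ such that*

i) *$(1-\epsilon)L(\gamma)\le L(F(\gamma))\le(1+\epsilon)L(\gamma)$ for every path $\gamma$ in $M$;*

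ii) *$F(M)$ has curvature at most $(1+\epsilon)/\tau$;*

iii) *$\big|\,\|F(p)-F(q)\|-\|p-q\|\,\big|\le\epsilon D_G(p,q)$ whenever $D_G(p,q)\le r\tau$.*

When $D_G(p,q)\le\tau$ we have $D_G(p,q)\le2\|p-q\|$, so the error in (iii) is then a relative one. If (ii) is not required, the dimension becomes linear in $n$.

**Theorem 2** *Let $M$ and $\epsilon$ be as in Theorem 1, and let $r>0$. If $d\ge Cn\epsilon^{-2}(1+r^2/\epsilon)$, there is a $C^1$ embedding $F:M\to\mathbb R^d$ that satisfies (iii) and preserves the length of every path exactly.*

Gromov [2025] studies the infimum of the curvatures of immersions of a given manifold into the unit ball of $\mathbb R^N$. He shows that it is below $\sqrt3$ for every $n$-manifold once $N\ge20n^2$. Our construction shows that, for fixed accuracy, quadratically many dimensions also suffice to approach each manifold's own optimal value.

**Corollary 3** *Suppose a compact $n$-manifold without boundary immerses in the unit ball of some Euclidean space with curvature at most $\kappa\le2$. If $0<\epsilon<1$ and $d\ge Cn(n+\ln(1/\epsilon))/\epsilon^2$, it embeds in the unit ball of $\mathbb R^d$ with curvature at most $(1+\epsilon)\kappa$.*

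The nonlinearity and the polynomial dependence on $1/\epsilon$ in the two theorems are necessary.

**Proposition 4** i) *For all $n\ge1$ and $k\ge3$ there is an $n$-dimensional submanifold of curvature at most $1$ on which every linear map preserving path lengths up to $1\pm\frac12$ has rank at least $k$.*

ii) *There is an absolute constant $r_0$ with the following property. For all $n\ge1$ and $0<\epsilon<1$, there are $M$ and $\tau$ as in Theorem 1 for which every embedding satisfying (iii) with $r=r_0$ has $d\ge c\,\epsilon^{-2n/(n+8)}$.*

Since also $d\ge n$, the best dimension in Theorem 1 for fixed $r\ge r_0$ is bounded above and below by powers of $n/\epsilon$. We do not determine the exponents. In particular, we do not know whether $n^2$ can be replaced by $n$.

We also make no claim about the reach of $F(M)$. A lower bound on the reach in $\mathbb R^d$ forces polynomial volume growth [Petrunin, 2024], which our hypothesis does not provide.

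## 3 Proof

We first place $M$ isometrically in a bounded ball, at a small cost in curvature. We then apply a map of the form $x\mapsto A(x)x$. Each matrix $A(x)$ will nearly preserve the norms of the tangent and curvature vectors near $x$, and the derivatives of $A$ will be small.

In Lemmas 5–11, $M$ is a Riemannian $n$-manifold and $u:M\to\mathbb R^N$ is a smooth isometric immersion of curvature at most $1$. Two standard lemmas come first.

**Lemma 5 (local geometry)**

i) *If $\bar v$ is the parallel transport of a unit vector $v$ along a path of length $t$, then $\|u'(\bar v)-u'(v)\|\le t$. If the geodesic from $p$ with initial velocity $v$ reaches $q$ at time $t$, then $\|u(q)-u(p)-tu'(v)\|\le t^2/2$. In particular, $\|u(p)-u(q)\|\ge D_G(p,q)/2$ whenever $D_G(p,q)\le1$.*

ii) *For $0<s\le R$, we have $\operatorname{vol}B(p,R)\le(R/s)^ne^{2nR}\operatorname{vol}B(p,s)$. An $s$-separated subset of $B(p,R)$ has at most $(6R/s)^ne^{6nR}$ points.*

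iii) *For $R\ge1$ and $0<t\le1$, the unit tangent vectors based in $B(p,R)$ can be divided into at most $t^{-2n}e^{CnR}$ classes such that, within each class, the base points are within geodesic distance $t$ and the vectors $u'(v)$ are within distance $t$.*

**Proof:** The ambient derivative of a parallel unit field along a unit-speed path is a value of the second fundamental form on two unit vectors. It has norm at most $1$. Integrating once and twice gives (i).

By the Gauss equation, sectional curvatures are at least $-2$. The volume estimate follows from the Bishop–Gromov inequality. Given an $s$-separated set, take the point $q$ whose ball of radius $s/2$ has the least volume. All these balls have disjoint interiors and lie in $B(q,3R)$, which gives the count in (ii).

For (iii), cover $B(p,R)$ by balls of radius $t/4$. At each center choose a $t/4$-net of the unit tangent sphere, of size at most $(12/t)^n$. Classify $v$ by a nearby center and by the net vector closest to its parallel transport there. ∎

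For a bounded set $T\subset\mathbb R^N$, let $w(T)=\mathbf E\sup_{a\in T}|\langle\zeta,a\rangle|$, where $\zeta$ is standard Gaussian. This *width* is unchanged by taking the closed convex hull, and is subadditive under unions and Minkowski sums.

**Lemma 6 (Gaussian projection of a set; see Theorems 9.1.1 and 8.1.3 of Vershynin [2018])**

i) *If $\Gamma$ is a $d\times N$ standard Gaussian matrix, then*
$$\mathbf E\sup_{a\in T}\big|\,\|\Gamma a\|-\sqrt d\,\|a\|\,\big|\le Cw(T).$$

ii) *Suppose $T$ lies in the ball of radius $2$ about the origin and, for each $0<t\le1$, can be covered by $e^bt^{-2n}$ balls of radius $t$. Then $w(T)^2\le C(b+n)$.*

Let $T(p,R)$ be the set of all $u'(v)$ with $v$ a unit vector based in $B(p,R)$. The two lemmas give

$$w(T(p,R))^2\le CnR\qquad(R\ge1). \tag{2}$$

This takes the place of the chaining argument for tangent vectors in Verma [2011]. That proof ends with a union bound over all patches, which is where the covering number enters. The next lemma replaces the union bound.

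**Lemma 7 (selecting nearby points from likely sets)** *Consider a finite graph whose degrees are at most $\Delta$, where $\Delta\ge2$. For each vertex $i$, let $S_i\subset\mathbb R^k$ be a closed set of standard Gaussian measure greater than $1/2$. Then there are points $g_i\in S_i$ such that, for every edge $ij$,*

$$\|g_i-g_j\|\le8\sqrt{\ln\Delta}+3.$$

The proof follows the minimum of a potential along the heat flow. Testing a minimizer against a common random perturbation is familiar from low-rank semidefinite programming [Mei et al., 2017]. The cancellation in (6) below is an algebraic form of the forward–backward martingale argument of Lyons and Zheng [1988].

**Proof:** We may assume that the graph is connected and has an edge. After intersecting with a large ball, we may assume that each $S_i$ is compact and has measure at least $1/2$.

**Smoothing the distance functions:** For $0\le t\le1$, put

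$$f_i(t,x)=\mathbf E\operatorname{dist}(x+\sqrt t\,\zeta,S_i).$$

This function is continuous, nonnegative and $1$-Lipschitz in $x$. It tends to infinity with $\|x\|$, uniformly in $t$. For $t>0$ it is smooth, and its Laplacian in $x$ equals $2\partial_tf_i$.

The variable $Y=\operatorname{dist}(\zeta,S_i)$ vanishes with probability at least $1/2$. By Cauchy–Schwarz, $(\mathbf EY)^2\le\frac12\mathbf EY^2$, and hence $(\mathbf EY)^2\le\operatorname{Var}Y$. The Gaussian Poincaré inequality now gives $f_i(1,0)\le1$.

**The potential:** Fix $\lambda>0$. For a configuration $g=(g_i)$ of arbitrary points of $\mathbb R^k$ and an edge $ij$, set

$$Z_{ij}(t,g)=\lambda\Big(f_i(t,g_i)+f_j(t,g_j)+\sqrt{1+\|g_i-g_j\|^2}\Big).$$

Let $W$ be the symmetric matrix with entries $e^{Z_{ij}}$ on edges and zeros elsewhere. Let $\rho$ be its largest eigenvalue, and put $\Psi(t,g)=\ln\rho$. Since $\rho$ lies between the largest entry and the largest row sum,

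$$\max_{ij}Z_{ij}\le\Psi\le\ln\Delta+\max_{ij}Z_{ij}. \tag{3}$$

It follows that $\Psi_*(t)=\min_g\Psi(t,g)$ is attained and is continuous on $[0,1]$. Taking all $g_i=0$ gives $\Psi_*(1)\le\ln\Delta+3\lambda$.

By the Perron–Frobenius theorem, $\rho$ is simple and has a positive unit eigenvector $\psi$. Thus $\Psi$ is smooth for $t>0$. The numbers $\pi_{ij}=\psi_iW_{ij}\psi_j/\rho$ form a symmetric probability distribution on ordered edges. The derivative of $\Psi$ in any variable is the $\pi$-average of the corresponding derivatives of the $Z_{ij}$.

**The first variation at a minimizer:** Fix $t>0$ and a minimizing configuration $g$. Write $a_{ij}=\nabla_{g_i}Z_{ij}$. Then $\|a_{ij}\|\le2\lambda$, and stationarity in $g_i$ gives

$$\sum_j\pi_{ij}a_{ij}=0\qquad\text{for every }i. \tag{4}$$

**The second variation:** Move all the points $g_i$ with the same velocity $e$, a coordinate vector of $\mathbb R^k$. Dots denote derivatives along this motion. With $\alpha_{ij}=\langle a_{ij},e\rangle$, we have $\dot Z_{ij}=\alpha_{ij}+\alpha_{ji}$. Since $\dot\rho=0$, the perturbation formula for a simple largest eigenvalue reads

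$$\ddot\rho=\psi^{\top}\ddot W\psi+2\sup_y\big[2y^{\top}\dot W\psi-y^{\top}(\rho I-W)y\big].$$

Substitute $y_i=h_i\psi_i$ and divide by $\rho$. This gives

$$\ddot\Psi=\sum_{i,j}\pi_{ij}(\ddot Z_{ij}+\dot Z_{ij}^2)+2\sup_h\sum_{i,j}\pi_{ij}\Big(2h_i\dot Z_{ij}-\tfrac12(h_i-h_j)^2\Big). \tag{5}$$

By (4) and the symmetry of $\pi$, both $\sum\pi_{ij}h_i\alpha_{ij}$ and $\sum\pi_{ij}h_j\alpha_{ji}$ vanish. Therefore

$$\sum_{i,j}\pi_{ij}h_i\dot Z_{ij}=\sum_{i,j}\pi_{ij}(h_i-h_j)\alpha_{ji}. \tag{6}$$

We can now bound the supremum in (5) one edge at a time, so no spectral gap is needed. As $2x\alpha-x^2/2\le2\alpha^2$, it is at most $2\sum\pi_{ij}\alpha_{ij}^2$. Also $\sum\pi_{ij}\dot Z_{ij}^2\le4\sum\pi_{ij}\alpha_{ij}^2$. Minimality yields

$$0\le\ddot\Psi\le\sum_{i,j}\pi_{ij}\ddot Z_{ij}+8\sum_{i,j}\pi_{ij}\alpha_{ij}^2.$$

Sum this inequality over the coordinate vectors $e$. A common translation does not change $g_i-g_j$, so the heat equation gives $\sum_e\ddot Z_{ij}=2\partial_tZ_{ij}$. Moreover, $\sum_e\alpha_{ij}^2\le4\lambda^2$. We obtain

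$$\partial_t\Psi(t,g)\ge-16\lambda^2.$$

**Returning to time zero:** Since $\Psi_*(t-\delta)\le\Psi(t-\delta,g)$, we have shown that

$$\limsup_{\delta\downarrow0}\frac{\Psi_*(t-\delta)-\Psi_*(t)}{\delta}\le16\lambda^2\qquad(0<t\le1).$$

As $\Psi_*$ is continuous, $\Psi_*(0)\le\ln\Delta+3\lambda+16\lambda^2$. By (3), a minimizer at $t=0$ satisfies, on every edge,

$$\operatorname{dist}(g_i,S_i)+\operatorname{dist}(g_j,S_j)+\|g_i-g_j\|\le\frac{\ln\Delta}{\lambda}+3+16\lambda.$$

Take $\lambda=\sqrt{\ln\Delta}/4$, and replace each $g_i$ by a nearest point of $S_i$. ∎

We next pass from values on a net to a smooth function on $M$. Fix a maximal $1/10$-separated set $\{x_i\}\subset M$.

**Lemma 8 (extension from the net)** *Suppose points $A_i$ of a Euclidean space satisfy $\|A_i-A_j\|\le\eta$ whenever $D_G(x_i,x_j)\le2$. Then $x_i\mapsto A_i$ extends to a map on $M$ that is $20\eta$-Lipschitz for $D_G$.*

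**Proof:** Consider extensions $A$ to subsets $Y\supset\{x_i\}$ such that

$$\|A(p)-A(q)\|\le20\eta\,\|u(p)-u(q)\| \tag{7}$$

for all $p,q\in Y$ with $D_G(p,q)\le1/2$. The original map qualifies, by Lemma 5(i).

Such an extension also satisfies (7) when $1/2<D_G(p,q)\le1$. Indeed, passing through the net points nearest to $p$ and $q$ bounds the left side by $2\eta+\eta+2\eta$. The right side is at least $5\eta$.

Given $z\notin Y$, inequality (7) therefore holds for all pairs in $Y\cap B(z,1/2)$. Kirszbraun's theorem [1934] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Applied at $u(z)$, it supplies a value $A(z)$ that preserves (7). A maximal extension, given by Zorn's lemma, is thus defined on all of $M$. Summing (7) along a shortest path finishes the proof. ∎

Put $m=n+8$. For $0<s\le1/10$, define a kernel on $\mathbb R^N$ and an averaging operator by

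$$\varphi(\xi)=\Big(1-\frac{\|\xi\|^2}{s^2}\Big)_+^m,\qquad P_sf(x)=\frac{\int_{B(x,1)}f(y)\,\varphi(u(x)-u(y))\,dy}{\int_{B(x,1)}\varphi(u(x)-u(y))\,dy}.$$

By Lemma 5(i), only points of $B(x,2s)$ contribute. The function $P_sf$ is $C^2$ whenever $f$ is continuous.

**Lemma 9 (smoothing a Lipschitz map)** *If $f$ is an $\eta$-Lipschitz map from $M$ to a Euclidean space, then $\bar f=P_{1/10}f$ satisfies*

$$\|\bar f-f\|\le\eta,\qquad\|\bar f'(v)\|\le C\eta,\qquad\|\bar f''(v)\|\le C\sqrt n\,\eta.$$

**Proof:** The first bound is immediate. For the other two, we may take $f$ real-valued by pairing it with an arbitrary unit vector.

Fix the base point $x$ of $v$. On $B(x,1/5)$ put $q(y)=\|u(y)-u(x)\|^2$ and $b=1-100q$, and let $\Omega=\{b>0\}$. Expectations below refer to the probability measure on $\Omega$ with density proportional to $b^m$.

**A Poincaré inequality:** For a unit vector $\bar v$ at $y\in B(x,1/5)$,

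$$q''(\bar v)=2+2\langle u(y)-u(x),u''(\bar v)\rangle\ge1.$$

In particular, $q$ increases strictly along shortest paths from $x$. For $0<\delta<1$, the set $\{b\ge\delta\}$ is therefore a smooth ball with convex boundary. On it,

$$\operatorname{Ric}+\operatorname{Hess}(-m\ln b)\ge-2n+100m\ge m.$$

On a compact connected orientable domain with convex boundary, the condition $\operatorname{Ric}+\operatorname{Hess}V\ge m$ implies the Poincaré inequality with constant $1/m$ for the measure $e^{-V}$. See Kolesnikov and Milman [2017]; for $n=1$ this is the Brascamp–Lieb inequality. Letting $\delta\to0$ gives

$$\operatorname{Var}h\le\frac1m\mathbf E\|\nabla h\|^2 \tag{8}$$

for every locally Lipschitz, square-integrable $h$ on $\Omega$.

We have $b\ge3/4$ on $B(x,1/20)$. Hölder's inequality and Lemma 5(ii) then give

$$\mathbf E\,b^{-8}\le\Big(\frac{\operatorname{vol}\Omega}{\int_\Omega b^m}\Big)^{8/m}\le C. \tag{9}$$

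**Differentiating the average:** Move $x$ along the geodesic with velocity $v$, and use dots for derivatives at time zero. Then

$$\dot b=-200\langle u(x)-u(y),u'(v)\rangle,\qquad\ddot b=-200\big(1+\langle u(x)-u(y),u''(v)\rangle\big).$$

The functions $b,\dot b,\ddot b$ and their gradients in $y$ are bounded by $C$ on $\Omega$. Set

$$\ell_1=m\dot b/b,\qquad\ell_2=m(\ddot b/b-\dot b^2/b^2).$$

The first two derivatives of $b^m$ are $\ell_1b^m$ and $(\ell_1^2+\ell_2)b^m$. Hence

$$\bar f'(v)=\operatorname{Cov}(f,\ell_1),\qquad\bar f''(v)=\operatorname{Cov}\big(f,(\ell_1-\mathbf E\ell_1)^2+\ell_2\big). \tag{10}$$

Since $\|\nabla\ell_1\|\le Cmb^{-2}$ and $\|\nabla\ell_2\|\le Cmb^{-3}$, (8) and (9) show that $\ell_1$ and $\ell_2$ have variance at most $Cm$.

Let $X=\mathbf E(\ell_1-\mathbf E\ell_1)^4$, which is finite by (9). Applying (8) to $(\ell_1-\mathbf E\ell_1)^2$, and then Cauchy–Schwarz, gives

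$$X\le(\operatorname{Var}\ell_1)^2+\frac4m\sqrt X\,\big(\mathbf E\|\nabla\ell_1\|^4\big)^{1/2}\le Cm^2+Cm\sqrt X.$$

Thus $X\le Cm^2$. Finally, $\operatorname{Var}f\le\eta^2/m$ by (8). The two covariances in (10) are therefore at most $C\eta$ and $C\sqrt m\,\eta$ in absolute value. ∎

The curvature vectors $u''(v)$ need separate treatment. We have no modulus of continuity for them, so even on a tiny ball they may point in almost every ambient direction. Averaging at a very small scale makes their width small, and barely increases the bound on their length.

**Lemma 10 (smoothing the immersion)** *For $0<\theta<1$ there is a $C^2$ map $\tilde u$ from $M$ into the convex hull of $u(M)$ such that*

$$\|\tilde u'(v)-u'(v)\|\le\theta,\qquad\|\tilde u''(v)\|\le1+\theta$$

*for every unit $v$. For all $p$ and $R\ge1$, the set of vectors $\tilde u'(v)$ and $\tilde u''(v)$ with $v$ based in $B(p,R)$ has squared width at most $Cn(R+n+\ln(1/\theta))$.*

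**Proof:** Take $\tilde u=P_su$, with $s\le1/100$ chosen below. In this proof, $\Lambda$ denotes a factor of the form $C^n$ that may change between occurrences.

**An ambient formula:** Given $x_0\in M$, define for $\|\xi-u(x_0)\|\le s/4$

$$\Theta(\xi)=\frac{\int_{B(x_0,1/2)}u(y)\,\varphi(\xi-u(y))\,dy}{\int_{B(x_0,1/2)}\varphi(\xi-u(y))\,dy}.$$

The integrands vanish outside $B(x_0,3s)$. The denominator is at least $(3/4)^m\operatorname{vol}B(x_0,s/4)$, which is at least $\operatorname{vol}B(x_0,3s)/\Lambda$. We have $\|D^j\varphi\|\le\Lambda s^{-j}$ for $j\le3$. Subtracting the constant $u(x_0)$ from $\Theta$ and differentiating the quotient gives

$$\|D^j\Theta\|\le\Lambda s^{1-j}\qquad(j=1,2,3), \tag{11}$$

where derivatives are measured as multilinear maps.

On $B(x_0,s/4)$ we have $\tilde u=\Theta\circ u$. For $v$ based at a point $x$ of this ball,

$$\tilde u'(v)=D\Theta(u'(v)),\qquad\tilde u''(v)=D^2\Theta(u'(v),u'(v))+D\Theta(u''(v)). \tag{12}$$

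The derivatives of $\Theta$ are taken at $u(x)$, and do not depend on the choice of $x_0$.

**The last term of (12):** The vector $\nu=u''(v)$ is normal at $x$. For $y\in B(x,2s)$, Lemma 5(i) gives $|\langle u(y)-u(x),\nu\rangle|\le2s^2$. Consequently $|\partial_\nu\varphi(u(x)-u(y))|\le4m$.

Let $\omega(y)$ be the derivative of the normalized kernel in the direction $\nu$. Then $\int\omega=0$ and $\int|\omega|\le\Lambda$. Each chord $u(y)-u(x)$ is an integral of unit tangent vectors over a path of length at most $2s$. Since $T(x,1)$ is symmetric,

$$D\Theta(\nu)=\int(u(y)-u(x))\,\omega(y)\,dy\ \in\ \Lambda s\cdot\operatorname{conv}T(x,1). \tag{13}$$

**Comparison with a flat convolution:** Take $x_0=x$, translate so that $u(x)=0$, and identify the tangent space at $x$ with $\mathbb R^n\subset\mathbb R^N$. Let $\chi$ be the orthogonal projection of $u$ to this space, restricted to $B(x,2s)$.

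By Lemma 5(i), every unit tangent vector over this ball is within $2s$ of $\mathbb R^n$. So $d\chi$ has singular values at least $\sqrt{1-4s^2}$. Two points of the ball at geodesic distance $t>0$ have images at distance at least $t\sqrt{1-4s^2}-t^2/2>0$. Points at distance $2s$ from $x$ have $\|\chi\|>3s/2$. Thus $\chi$ is a chart whose image contains the ball of radius $3s/2$.

Write $U(z)=u(\chi^{-1}(z))=z+f(z)$, with $f(z)\perp\mathbb R^n$, and let $J$ be the volume density. For unit $v\in\mathbb R^n$,

$$\|f\|\le2s^2,\quad|J-1|\le\Lambda s^2,\quad\|\partial_vU-v\|\le Cs,\quad\|\partial_v^2U\|\le1+Cs^2. \tag{14}$$

To see the last bound, note that $\partial_v^2U$ is orthogonal to $\mathbb R^n$. Its component tangent to the manifold therefore has length at most $2s\|\partial_v^2U\|$. Its normal component has length at most $\|\partial_vU\|^2\le(1-4s^2)^{-1}$.

For small $t$ we have $\Theta(tv)=\int U(z)K_t(z)\,dz$, where the probability density $K_t$ is proportional to

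$$\Big(1-\frac{\|tv-z\|^2}{s^2}-\frac{\|f(z)\|^2}{s^2}\Big)_+^mJ(z).$$

Let $K_t^0$ be the probability density obtained by putting $f=0$ and $J=1$. By (14), for $j=0,1,2$, the $j$th derivatives at $t=0$ of the two unnormalized densities differ by at most $\Lambda s^{2-j}$. These derivatives are bounded by $\Lambda s^{-j}$ and vanish for $\|z\|>s$. Both normalizing constants are at least $\operatorname{vol}\{\|z\|\le s\}/\Lambda$. The quotient rule gives, at $t=0$,

$$\int|\partial_t^j(K_t-K_t^0)|\,dz\le\Lambda s^{2-j}.$$

Now $\|U\|\le2s$, and $K_t^0$ is a translate of $K_0^0$. For $j=1,2$, it follows that $\partial_v^j\Theta(0)$ is within $\Lambda s^{3-j}$ of $\int(\partial_v^jU)K_0^0\,dz$. Using (14) again,

$$\|D\Theta(v)-v\|\le\Lambda s,\qquad\|D^2\Theta(v,v)\|\le1+\Lambda s. \tag{15}$$

Choose $s=\theta C^{-n}$, with $C$ so large that the factors $\Lambda s$ in (13) and (15) are at most $\theta/2$. Together with (12), this proves the two norm bounds.

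**The width:** The vectors $D\Theta(u'(v))$ and $D^2\Theta(u'(v),u'(v))$ have norm at most $2$. Given $0<t\le1$, apply Lemma 5(iii) at resolution $ts^2/\Lambda$. Each class is based in a single ball $B(x_0,s/4)$. By (11), both vectors vary by at most $t$ within a class. The number of classes is at most

$$t^{-2n}\exp\big(Cn(R+n+\ln(1/\theta))\big).$$

Lemma 6(ii) bounds the width of these two families as required. The remaining term in (12) lies in $\operatorname{conv}T(p,R+1)$ by (13), so its width is bounded by (2). ∎

**Lemma 11 (a slowly varying projection)** *For each net point $x_i$, let $T_i\subset\mathbb R^N$ be a set of vectors of norm at most $2$, with $w(T_i)\le w$. For every $d$ there is a $C^2$ map $A:M\to\mathbb R^{d\times N}$ such that*

$$\|A'(v)\|\le C\sqrt{n/d},\qquad\|A''(v)\|\le Cn/\sqrt d$$

*for every unit $v$, and*

$$\big|\,\|A(x)a\|-\|a\|\,\big|\le C(w+\sqrt n)/\sqrt d\qquad\text{for all }x\in B(x_i,1/10),\ a\in T_i.$$

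**Proof:** Let $S_i$ be the set of $d\times N$ matrices $\Gamma$ satisfying $|\,\|\Gamma a\|-\sqrt d\,\|a\|\,|\le Cw$ for all $a\in T_i$. It is closed. For a suitable $C$, it has Gaussian measure at least $2/3$, by Lemma 6(i) and Markov's inequality.

Join distinct $i$ and $j$ when $D_G(x_i,x_j)\le2$. By Lemma 5(ii), the degrees are at most $e^{Cn}$. Lemma 7 supplies $\Gamma_i\in S_i$ with $\|\Gamma_i-\Gamma_j\|\le C\sqrt n$ on every edge.

Extend the values $\Gamma_i/\sqrt d$ by Lemma 8, and smooth the extension by Lemma 9. The resulting map $A$ has the stated derivative bounds. On $B(x_i,1/10)$ it is within $C\sqrt{n/d}$ of $\Gamma_i/\sqrt d$, which gives the last assertion. ∎

The derivatives of $A$ will be multiplied by the position vector, so we need to bound that vector. We use a trigonometric map of the kind found in Nash [1954], Rahimi and Recht [2007], and Bartal et al. [2011].

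**Lemma 12 (placing the manifold in a ball)** *Let $\sigma\ge2$, and suppose $M\subset\mathbb R^D$ has curvature at most $\sqrt{1-3/\sigma^2}$. There is a smooth isometric immersion $u$ of $M$ into a Euclidean space, with curvature at most $1$ and $\|u\|=\sigma$, such that*

$$0\le\|p-q\|-\|u(p)-u(q)\|\le\|p-q\|^3/(4\sigma^2).$$

**Proof:** Define

$$u(p)=\sigma2^{-D/2}\big(e^{\mathrm i\langle\omega,p\rangle/\sigma}\big)_{\omega\in\{-1,1\}^D}\in\mathbb C^{2^D}.$$

For uniform $\omega$ we have $\mathbf E\langle\omega,a\rangle^2=\|a\|^2$ and $\mathbf E\langle\omega,a\rangle^4\le3\|a\|^4$. Along a unit-speed geodesic $\gamma$ with initial velocity $v$, this gives $\|u'(v)\|=1$ and

$$\|u''(v)\|^2=\|\gamma''(0)\|^2+\sigma^{-2}\mathbf E\langle\omega,v\rangle^4\le1.$$

Put $t=\|p-q\|$. The inequalities $z^2-z^4/12\le2(1-\cos z)\le z^2$ give

$$t^2-t^4/(4\sigma^2)\le\|u(p)-u(q)\|^2\le t^2,$$

which implies the last assertion. ∎

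We now prove the results of Section 2.2. Throughout, $\theta=c\epsilon$ for a sufficiently small absolute constant $c$.

**Proof of Theorem 1:** Put $\sigma=2r/\sqrt\theta$ and $R=2r+1$. Rescale $M$ so that $\tau=(1-3/\sigma^2)^{-1/2}$. Then $1\le\tau\le1+C\theta\le2$. Take $u$ from Lemma 12 and $\tilde u$ from Lemma 10, and note that $\|\tilde u\|\le\sigma$.

Let $T_i$ be the closed convex hull of the vectors $\tilde u'(v)$ and $\tilde u''(v)$ with $v$ based in $B(x_i,R)$. Its squared width is at most $Cn(r+n+\ln(1/\theta))$. We may assume $d\ge n^2r^2/\theta^3$. The map $A$ from Lemma 11 then satisfies

$$\sigma\|A'(v)\|\le C\theta,\qquad\sigma\|A''(v)\|\le C\theta,$$

and, on $B(x_i,1/10)$, changes the norm of each vector in $T_i$ by at most $C\theta$.

Define $F(x)=A(x)\tilde u(x)$. Its derivatives are

$$F'=A\tilde u'+A'\tilde u,\qquad F''=A\tilde u''+2A'\tilde u'+A''\tilde u.$$

For every unit $v$ we obtain

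$$\big|\,\|F'(v)\|-1\,\big|\le C\theta,\qquad\|F''(v)\|\le1+C\theta. \tag{16}$$

Integrating the first bound along a path proves (i). By (1), the curvature of $F$ is at most $1+C\theta$. Since $\tau\le1+C\theta$, this proves (ii).

For (iii), let $0<t=D_G(p,q)\le r\tau$, and choose $x_i$ within $1/10$ of $p$. The vector $a=(\tilde u(q)-\tilde u(p))/t$ is an average of $\tilde u'$ along a shortest path, and this path lies in $B(x_i,R)$. Thus $a\in T_i$. In the identity

$$F(q)-F(p)=tA(p)a+(A(q)-A(p))\tilde u(q), \tag{17}$$

the last term has norm at most $C\theta t$, and the first has norm within $C\theta t$ of $\|ta\|$. By Lemma 10, $ta$ is within $\theta t$ of $u(q)-u(p)$. By Lemma 12, the norm of the latter is within $t^3/(4\sigma^2)\le\theta t$ of $\|p-q\|$. This proves (iii).

So far $F$ is a $C^2$ immersion. Since $d\ge2n+1$, smooth embeddings are dense among $C^2$ maps $M\to\mathbb R^d$ [Hirsch, 1976, Chapter 2]. A perturbation of $C^2$ norm at most $\theta$ changes only the constants in the estimates above. ∎

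**Proof of Theorem 2:** Put $\sigma^2=4+r^2/\theta$ and $R=2r+1$. Rescale so that $\tau=(1-3/\sigma^2)^{-1/2}\le2$, and take $u$ from Lemma 12. Let $T_i=\operatorname{conv}T(x_i,R)$. By (2), its squared width is at most $CnR\le Cn\sigma^2$.

Apply Lemma 11 in dimension $d_0=\lceil n\sigma^2/\theta^2\rceil$, and set $F_0=Au$. Then $\sigma\|A'\|\le C\theta$. The argument for the first bound in (16), and the argument following (17), apply with $u$ in place of $\tilde u$. Approximate $F_0$ in $C^1$ by a smooth map, and shrink it by a factor $1-C\theta$. We obtain a smooth map $F_1$ that satisfies (iii) with error $C\theta D_G(p,q)$, and for which

$$1-C\theta\le\|F_1'(v)\|<1.$$

The difference between the metric of $M$ and the metric induced by $F_1$ is a smooth Riemannian metric $h$. It is at most $C\theta$ times the metric of $M$. By Nash [1954], every compact Riemannian $n$-manifold has a $C^1$ isometric embedding into an arbitrarily small ball of $\mathbb R^{2n+1}$. Let $E$ be such an embedding of $(M,h)$, with image of diameter at most $\theta$. Then $F=(F_1,E)$ is a $C^1$ isometric embedding of $M$ in dimension $d_0+2n+1$.

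It remains to check that $E$ does not spoil (iii). Let $t=D_G(p,q)\le r\tau$. If $t\ge1$, then $\|E(p)-E(q)\|\le\theta t$. If $t<1$, then $\|F_1(p)-F_1(q)\|\ge t/4$ and $\|E(p)-E(q)\|^2\le C\theta t^2$. In either case, adding the coordinates $E$ changes the distance by at most $C\theta t$. ∎

**Proof of Corollary 3:** Considering a point of the immersion farthest from the origin shows that $\kappa\ge1$. Multiply the immersion by $\kappa$, and give the manifold the induced metric. We obtain $u$ with curvature at most $1$ and $\|u\|\le\kappa\le2$, so Lemma 12 is not needed.

Follow the proof of (16) with $\sigma=2$ and $R=1$. Also include in $T_i$ the vectors $\tilde u(x)$ for $x\in B(x_i,1/10)$. These differ from $\tilde u(x_i)$ by vectors already in $T_i$, so the squared width remains at most $Cn(n+\ln(1/\theta))$.

For $d\ge n(n+\ln(1/\theta))/\theta^2$, the map $F=A\tilde u$ has curvature at most $1+C\theta$ and norm at most $\kappa(1+C\theta)$. Perturb it to a smooth embedding and rescale it into the unit ball. ∎

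**Proof of Proposition 4:** For (i), take a closed embedded curve in $\mathbb R^k$ whose unit tangents include a $1/8$-net of the unit sphere. If $n>1$, take its product with $S^{n-1}$. Dilate until the curvature is at most $1$.

A linear map with the stated property sends each net vector to a vector of length between $1/2$ and $3/2$. Its operator norm on $\mathbb R^k$ is then at most $12/7$. Every unit vector of $\mathbb R^k$ thus has an image of length at least $1/2-3/14>0$, so the rank is at least $k$.

For (ii), we use the rank argument of Alon [2003]. Put $2s=\epsilon^{2/(n+8)}$. A cap of chordal radius $2s$ has at most the fraction $(2s)^n$ of the area of $S^n$. We can therefore choose $k\ge(2s)^{-n}$ points $z_l\in S^n$ at mutual distances at least $2s$.

Fix a smooth function $\beta$ with $\beta(0)=1$ that vanishes on $[1/2,\infty)$. Let

$$M=\Big\{\Big(z,\ s^2\sum_{l=1}^k\beta\big(\|z-z_l\|^2/s^2\big)e_l\Big):z\in S^n\Big\}\subset\mathbb R^{n+1}\times\mathbb R^k.$$

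The summands have disjoint supports, so this parametrization has first and second derivatives bounded by absolute constants. It does not shorten tangent vectors. Hence the curvature and the geodesic diameter of $M$ are at most an absolute constant $C_1$. With $\tau=1/C_1$ and $r_0=C_1^2$, condition (iii) applies to all pairs of points.

Let $p_l=(z_l,s^2e_l)\in M$, and define the symmetric matrix

$$Q_{jl}=1-\frac{\|F(p_j)-F(p_l)\|^2-\|z_j-z_l\|^2}{2s^4}.$$

Its diagonal entries equal $1$. By (iii), its other entries are at most $C\epsilon/s^4$ in absolute value. A matrix of squared distances in $\mathbb R^d$ has rank at most $d+2$, so $\operatorname{rank}Q\le d+n+6\le8d$. On the other hand,

$$\operatorname{rank}Q\ge\frac{(\operatorname{tr}Q)^2}{\|Q\|^2}\ge c\min\{k,\ s^8/\epsilon^2\}\ge c\,\epsilon^{-2n/(n+8)}.$$

∎
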